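# A Wilks Inequality for Deepest Points and Other Nonregular Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilks's theorem for empirical likelihood rests on a linear expansion of the estimate, which deepest points need not have. We show that the chi-squared calibration survives, as an inequality, when the limiting Gaussian problem has a symmetry that reverses the estimation error. For Tukey's median in $R^p$, the unmodified empirical likelihood region with the $\chi^2_p$ threshold has at least its nominal asymptotic coverage. Here the direction of an observation from the median must have a positive continuous density, and the distribution must be halfspace symmetric or have a nondegenerate simplex of minimal halfspaces. The inequality is also proved for functionals with an odd, shift equivariant, possibly nonlinear derivative. With an arbitrarily small optimization tolerance, it holds for Zhang's location and dispersion estimates at regular elliptic models, with no uniqueness assumption, and for the convex hull of the region in bounded cube root problems with a symmetric limit. All statements are pointwise in the distribution. The main tool is Gromov's waist theorem.

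Key words and phrases: *Depth, empirical likelihood, Wilks's theorem, cube root asymptotics, waist inequality.*

AMS subject classifications: *Primary 62G15, 62G20; secondary 60G15, 62H12.*

Short running title: *A Wilks Inequality*

## 1. Introduction

The deepest point of Tukey (1975) is a robust, affine equivariant multivariate median. Zhang (2002) embedded it in a family of location and dispersion estimates. Under a uniqueness assumption that he noted is hard to verify, he obtained limits of the form
$$\operatorname{argmin}_u\ \max_{\|a\|=1}|W(a)+u\cdot\Psi(a)|,\tag{1.1}$$
with $W$ a Gaussian process. For Tukey's median itself, see Nolan (1999), Bai and He (1999) and Massé (2002). These limits are in general not normal, and they depend on unknown features of the distribution. Zhang also identified Tukey's depth with an empirical likelihood computed one projection at a time. This raises the question of the present paper: can empirical likelihood, with its usual chi-squared threshold, give confidence regions for deepest points?

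The classical theory does not say so. The theorems of Owen (1988, 1990), Bertail (2006) and Duchi, Glynn and Namkoong (2021) obtain a chi-squared limit from a linear expansion. Without one, a likelihood ratio typically tends to a squared distance from a cone, and the chi-squared threshold can be too small (Chernoff, 1954; Drton, 2009). The bootstrap also fails for nonlinear derivatives (Dümbgen, 1993; Fang and Santos, 2019) and for cube root estimates (Abrevaya and Huang, 2005). The available remedies change the procedure. One can subsample, estimate the derivative or the drift (Cattaneo, Jansson and Nagasawa, 2020), or replace Tukey's median by an asymptotically normal variant (Minsker and Yao, 2026). Closest in spirit to our work is the method of Kuchibhotla, Balakrishnan and Wasserman (2024), which exploits median unbiasedness by splitting the sample.

We show that symmetry can take the place of linearity. The map (1.1) is not linear in $W$, but it is odd. A cube root limit typically changes sign when the argument of its process is reflected. In both cases the limiting likelihood ratio for $q$ parameters is stochastically at most $\chi^2_q$. For shift equivariant derivatives, oddness is also necessary if the bound is to hold for every Gaussian law.

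The geometric input is the waist theorem of Gromov (2003); see also Memarian (2011) and Klartag (2017). We need its form for odd maps, for which see Akopyan, Hubard and Karasev (2019) and Akopyan and Karasev (2020). We include a proof of that form but claim no novelty for it. To our knowledge its connection with Wilks's theorem is new. A second ingredient, a general position lemma for the maxima of perturbed Gaussian fields, lets us treat exact deepest points. Our regions may be conservative, and we do not address their computation or uniformity in the distribution.

Section 2 states the Gaussian inequality and applies it to differentiable functionals. Section 3 treats Tukey's median and Zhang's estimates, and Section 4 treats cube root estimates. All proofs are in Section 5.

## 2. An inequality for the likelihood ratio

### 2.1. Estimates and empirical likelihood

Let $x_1,\dots,x_n$ be i.i.d. with law $P$ and empirical measure $P_n$, and write $Qf=\int f\,dQ$. For $Q=\sum w_i\delta_{x_i}$, with positive weights of sum one, put
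$$\ell(Q)=-2\sum_{i=1}^n\log(nw_i),\qquad \mathcal Q_n(c)=\{Q:\ell(Q)\le c\}.$$
An estimate assigns to each $Q$ a set $T(Q)$ of parameter values. Its empirical likelihood region is
$$C_n=C_n(c)=\bigcup_{Q\in\mathcal Q_n(c)}T(Q).$$
In contrast with Zhang's construction, one weight vector serves all projections.

Let $F_q$ be the $\chi^2_q$ distribution function. We say that $C_n$ satisfies the *Wilks inequality at $\theta_0$ with $q$ degrees of freedom* if
$$\liminf_{n\to\infty}\Pr\{\theta_0\in C_n(c)\}\ge F_q(c)\quad\text{for every }c>0.$$
Coverage probabilities are inner probabilities, and function classes are assumed suitably measurable. For empirical process facts we refer to van der Vaart and Wellner (1996).

### 2.2. Gaussian form and differentiable functionals

Let $G$ be a centered Gaussian element of a separable Banach space $\mathbb B$, with Cameron–Martin space $(\mathcal H,\|\cdot\|_{\mathcal H})$. Call a set-valued map *admissible* if it is upper semicontinuous with nonempty compact convex values. For an admissible $\Gamma$ from $\mathbb B$ to $R^q$, define
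$$d(w)=\inf\{\|h\|_{\mathcal H}:0\in\Gamma(w+h)\}.$$
When $\Gamma(G)$ is the limiting estimation error, $d(G)^2$ is the likelihood cost of removing it.

**Proposition 2.1.** Let $\sigma$ be a bounded linear map of $\mathbb B$ such that $\sigma^2$ is the identity and $\sigma G$ has the law of $G$. If $\Gamma$ is admissible and $\Gamma(\sigma w)=-\Gamma(w)$ for all $w$, then
$$\Pr\{d(G)^2\le c\}\ge F_q(c)\quad\text{for all }c>0.$$

Now let $\mathcal F$ be a uniformly bounded $P$-Donsker class, $G$ its Brownian bridge, and $\mathbb B$ the closure of $\mathcal H$ in $\ell^\infty(\mathcal F)$. For an $R^q$-valued functional $T$, consider the following conditions.

$(D1)$: $T(Q)$ is continuous in the weights. There is a continuous $T':\mathbb B\to R^q$ such that $\sqrt n(T(Q_n)-T(P))\to T'(w)$ along any subsequence on which $\sqrt n(Q_n-P)\to w\in\mathbb B$.

$(D2)$: $T'(w+Bu)=T'(w)+u$ for some linear $B:R^q\to\mathcal H$ and all $w,u$.

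$(D3)$: $T'(-w)=-T'(w)$.

**Theorem 2.2.1.** Under $(D1)$–$(D3)$, $C_n$ satisfies the Wilks inequality at $T(P)$ with $q$ degrees of freedom.

A simple nonlinear example is the median of three bounded means that coincide at $P$ and have a nonsingular covariance matrix. For linear $T'$ the classical theorem gives equality, so $F_q$ cannot be improved. Nor can $(D3)$ be dropped.

**Proposition 2.2.** Let $T':\mathbb B\to R^q$ be continuous and positively homogeneous, with $T'(w+Bu)=T'(w)+u$ for a linear $B:R^q\to\mathbb B$. Suppose $T'$ is not odd, and take $\Gamma=\{T'\}$. Then some centered Gaussian element, whose Cameron–Martin space contains the range of $B$, has $\Pr\{d(G)^2\le c\}<F_q(c)$ for every $c>0$.

## 3. Likelihood regions for the deepest points

### 3.1. Tukey's median

Let $p\ge2$, and let $T(Q)$ be the set of maximizers of the depth
$$D(\theta,Q)=\min_{\|a\|=1}Q\{a\cdot(x-\theta)\le0\}.$$
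For a point $\theta_0$, put $M_Q(a)=1-2Q\{a\cdot(x-\theta_0)\le0\}$. Its maximizers give the minimal halfspaces at $\theta_0$. Define

$(T0)$: $P\{\theta_0\}=0$, and $(x-\theta_0)/\|x-\theta_0\|$ has a positive continuous density on the unit sphere.

$(T1)$: $M_P\equiv0$, that is, $P$ is halfspace symmetric about $\theta_0$.

$(T2)$: $M_P$ has exactly $k+1$ maximizers $b_0,\dots,b_k$ on the sphere, where $k\le p$. They are affinely independent, and $\sum\pi_jb_j=0$ for some $\pi_j>0$ of sum one. At each $b_j$, $M_P$ is twice differentiable on the sphere with negative definite Hessian.

Under either $(T1)$ or $(T2)$, $\theta_0$ is a deepest point of $P$.

**Theorem 3.1.1.** Suppose $(T0)$ holds, together with $(T1)$ or $(T2)$. Then $C_n$ satisfies the Wilks inequality at $\theta_0$ with $p$ degrees of freedom.

**Remark 3.1.1.** There is no tuning constant and no condition on the radial part of $P$. The user need not know which case holds, although the limit problems differ. Under $(T1)$ the limit involves a Gaussian process on the whole sphere. Under $(T2)$ with $k<p$ it involves the $n^{-1/3}$ fluctuations of the minimal halfspaces.

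**Remark 3.1.2.** By (5.1) below, every point of $C_n$ has population depth within $O_p(n^{-1/2})$ of the maximum. Thus $C_n$ has diameter $O_p(n^{-1/2})$ whenever the depth decreases at a linear rate near $\theta_0$.

### 3.2. Extended depth functions

Let $\theta_0$ be an interior point of $\Theta\subset R^m$. Consider an outlyingness function $O(\theta,Q)=\sup_a|S_a(\theta,Q)|$, with $a$ in any index set, and put
$$T(Q)=\{\theta:O(\theta,Q)\le\inf O(\cdot,Q)+\eta n^{-1/2}\}.$$
The following conditions are required for all $c,r>0$.

$(S1)$: Uniformly in $a$, $\|u\|\le r$ and $Q\in\mathcal Q_n(c)$,
$$\sqrt nS_a(\theta_0+u/\sqrt n,Q)=\sqrt nQ\phi_a+u\cdot\Psi(a)+o_p(1).$$
Here $\{\phi_a\}$ is a uniformly bounded Donsker class with $P\phi_a=0$, and $0<\sup_a|u\cdot\Psi(a)|<\infty$ for $u\ne0$.

$(S2)$: The points $\theta$ with $O(\theta,Q)\le r/\sqrt n$ for some $Q\in\mathcal Q_n(c)$ lie uniformly within $O_p(n^{-1/2})$ of $\theta_0$.

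**Theorem 3.2.1.** Assume $(S1)$ and $(S2)$, and fix any $\eta>0$. Then $C_n$ lies within $O_p(n^{-1/2})$ of $\theta_0$. For every linear $L:R^m\to R^q$, $LC_n$ satisfies the Wilks inequality at $L\theta_0$ with $q$ degrees of freedom.

The minimizer in (1.1) need not be unique, so the estimate need not even have a limit law.

**Corollary.** Let $P$ be centrally symmetric about $\mu_0$. Suppose that, for unit vectors $a$, the densities $f_a(z)$ of $a\cdot(x-\mu_0)$ are positive and jointly continuous, with $(1+|z|)f_a(z)$ bounded. Then Theorem 3.2.1 applies to the following estimates of Zhang (2002).

(i) *Location.* Take $S_a(\theta,Q)=Qg(a\cdot(x-\theta)/s_n(a))$ and $\theta_0=\mu_0$. Here $g$ is bounded, odd, nondecreasing and nonconstant. The scale $s_n$ converges uniformly in probability to a function bounded away from $0$ and $\infty$.

(ii) *Dispersion, for elliptic $P$.* Take $S_a(\Sigma,Q)$ to be
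$$Qg\Big(\frac{a\cdot x-\mu_n(a)}{\sqrt{a\cdot\Sigma a}}\Big)\quad\text{or}\quad(Q\times Q)\,g\Big(\frac{a\cdot(x-y)}{\sqrt{a\cdot\Sigma a}}\Big).$$
Here $g$ is bounded, even, nondecreasing on $[0,\infty)$ and takes both signs on $(0,\infty)$, and $\sup_a|\mu_n(a)-a\cdot\mu_0|=O_p(n^{-1/2})$. The target is the multiple of the scatter matrix at which the population criterion vanishes, and $m=p(p+1)/2$.

## 4. Relation with cube root asymptotics

The argument does not depend on the rate $n^{-1/2}$. Let $\{g_\theta:\theta\in\Theta\subset R^m\}$ be a uniformly bounded VC-subgraph class, with $\theta_0$ interior and $g_{\theta_0}=0$. Put
$$T(Q)=\{\theta:Qg_\theta\ge\sup\nolimits_{\vartheta}Qg_\vartheta-\eta n^{-2/3}\}.$$
We use conditions of Kim and Pollard (1990), with a symmetry added in $(K3)$.

$(K1)$: $\sup_{\|\theta-\theta_0\|>r}Pg_\theta<0$ for all $r>0$, and $Pg_\theta$ is twice differentiable at $\theta_0$ with negative definite Hessian $-A$.

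$(K2)$: Near $\theta_0$, $P|g_\theta-g_{\theta'}|\le C\|\theta-\theta'\|$ and $P\sup_{\|\theta-\theta_0\|\le r}g_\theta^2\le Cr$.

$(K3)$: $R(u,v)=\lim_{r\downarrow0}r^{-1}Pg_{\theta_0+ru}g_{\theta_0+rv}$ exists, and $R(-u,-v)=R(u,v)$.

Call a finite nonzero measure on a unit sphere *diffuse* if it vanishes on every hyperplane through the origin.

**Theorem 4.1.** Assume $(K1)$–$(K3)$, and let $L:R^m\to R^q$ be linear and onto.

(i) For every $\eta>0$, $C_n$ lies within $O_p(n^{-1/3})$ of $\theta_0$, and the convex hull of $LC_n$ satisfies the Wilks inequality at $L\theta_0$ with $q$ degrees of freedom.

(ii) The same holds for $\eta=0$ if the suprema are attained and, for a diffuse $\nu$,
$$R(u,u)+R(v,v)-2R(u,v)=\int|\omega\cdot(u-v)|\,\nu(d\omega).\tag{4.1}$$

**Remark 4.1.** Form (4.1) implies the symmetry in $(K3)$. It arises for the maximum score estimate with index $z_0+z\cdot\theta$. Under the usual smoothness conditions the left side is $E[|z\cdot(u-v)|f(-z\cdot\theta_0\mid z)]$, where $f$ is the conditional density of $z_0$. Then $\nu$ is diffuse if $z$ puts no mass on hyperplanes through the origin, which allows an intercept. The range of one coefficient over $\mathcal Q_n(3.8415)$ is therefore an asymptotically valid 95% interval.

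## 5. Proofs of the main results

We begin with the odd waist inequality. The partition argument is Gromov's, and the choice of centres follows Akopyan and Karasev (2020).

**Lemma 5.1.** If $f:R^N\to R^q$ is continuous and odd, and $\xi$ is standard normal in $R^N$, then $\Pr\{\operatorname{dist}(\xi,f^{-1}(0))^2\le c\}\ge F_q(c)$.

**Proof:** Since $f(0)=0$, we may assume $N>q$. Let $\gamma$ be the law of $\xi$, and let $\Omega$ be a ball centered at $0$.

*Centres.* For a convex body $K\subset\Omega$, let $\tau_K$ be the unique gradient of a convex function that carries $\gamma$ to $\gamma(\cdot\mid K)$. It is 1-Lipschitz by the contraction theorem of Caffarelli (2000). Put $z(K)=\tau_K(0)$. Uniqueness gives $z(-K)=-z(K)$. Together with the Arzelà–Ascoli theorem, it also shows that $z(K)$ is continuous in $K$.

Suppose $K$ lies within $\delta$ of a translate of a $q$-dimensional subspace, and let $x'$ be the projection of $x$ on that subspace. A 1-Lipschitz gradient of a convex function satisfies
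$$\|\tau_K(x)-\tau_K(x')\|^2\le(\tau_K(x)-\tau_K(x'))\cdot(x-x')\le2\delta\|x\|.$$
Hence $\|\tau_K(x)-z(K)\|\le\|x'\|+\sqrt{2\delta\|x\|}$. The ball of radius $\sqrt c$ about $z(K)$ therefore has $\gamma(\cdot\mid K)$-measure at least $F_q(c)-o(1)$ as $\delta\to0$, uniformly in $K$.

*Partitions.* Fix subspaces $E_0,\dots,E_l$ of dimension $q+1$. Choose a unit vector $u_0\in E_0$, and place the cell $\Omega\cap\{u_0\cdot x\ge0\}$ at the root of a binary tree. At each node $v$ of generation $i=1,\dots,l$, choose a unit vector $u_v\in E_i$ and bisect the $\gamma$-measure of the cell by a hyperplane normal to $u_v$. The first child is the side to which $u_v$ points. The choices form the manifold $(S^q)^{2^l}$.

Define a map $\Phi$ from this manifold to $(R^q)^{2^l}$. Its component $\Phi_0$ is the sum of $f(z(K))$ over all leaves. Its component $\Phi_v$ is the sum over the leaves below the first child of $v$, minus the sum below the second.

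Consider the group generated by two kinds of operation: negating all the vectors, and negating one $u_v$ while exchanging the two subtrees of $v$. It has order $2^{2^l}$. It acts freely, because a nontrivial element negates either $u_0$ or the vector at a highest exchanged node. The map $\Phi$ is equivariant for the same signed permutations of its components.

So is the map that applies a fixed linear surjection $E_i\to R^q$ to each vector of generation $i$. This second map has $2^{2^l}$ zeros, which are nondegenerate and form one orbit. The associated vector bundle over the quotient manifold thus has nonzero top Stiefel–Whitney class. Hence $\Phi$ has a zero, and there $f(z(K))=0$ for every leaf.

*Flat cells.* By John's theorem, a convex body that is not within $\delta$ of a $q$-dimensional flat contains a $(q+1)$-dimensional disc of radius $\delta/N$. Choose finitely many $(q+1)$-dimensional subspaces such that each such disc has a projection of volume at least $v_0>0$ on one of them.

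By Brunn's concavity theorem, the projection of $\gamma(\cdot\mid K)$ on such a subspace $E$ has density at most $C(N,\Omega)$ divided by the volume of the projection of $K$. A bisection with normal in $E$ therefore multiplies this volume by at most $1-1/(2C)$. Let $E_1,\dots,E_l$ repeat each chosen subspace often enough. Then all these projections of a leaf have volume below $v_0$, so every leaf is within $\delta$ of a $q$-dimensional flat.

The leaves and their negatives partition $\Omega$, and $f$ vanishes at all their centres. Sum the bound of the first step over them, let $\delta\to0$, and then let $\Omega$ increase to $R^N$. ∎

**Proof of Proposition 2.1:** Put $G_\pm=(G\pm\sigma G)/2$. The pair $(G_+,G_-)$ has the same law as $(G_+,-G_-)$, so its components are independent. Condition on $G_+=w_+$. Write $G_-=\sum\xi_ie_i$, an almost surely convergent series in an orthonormal basis of the Cameron–Martin space of $G_-$. The unit ball of that space is compact in $\mathbb B$ and is contained in the unit ball of $\mathcal H$ (Bogachev, 1998).

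The map $\Gamma_N(z)=\Gamma(w_++\sum_{i\le N}z_ie_i)$ on $R^N$ is odd. A partition of unity gives a continuous $f$ with
$$f(z)\in\operatorname{conv}\bigcup\nolimits_{\|z'-z\|<1/N}\Gamma_N(z').$$
The odd function $(f(z)-f(-z))/2$ has the same property. By Lemma 5.1, with probability at least $F_q(c)$ it has a zero within $\sqrt c$ of $(\xi_1,\dots,\xi_N)$. With at least the same probability this happens for infinitely many $N$.

On that event, a subsequence of the corresponding shifts converges in $\mathbb B$ to some $h$ with $\|h\|_{\mathcal H}^2\le c$. Upper semicontinuity and convexity give $0\in\Gamma(G+h)$. ∎

**Proof of Proposition 2.2:** Choose $w$ with $T'(w)+T'(-w)\ne0$. Since $T'(Bu)=u$, the span of $w$ and the range of $B$ has dimension $q+1$. Let $G$ be standard normal on this span, for any inner product.

The zeros of $T'$ in the span form the two rays through $w-BT'(w)$ and $-w-BT'(-w)$, which are not opposite. Given $\|G\|^2=r^2>c$, the event $d(G)^2\le c$ is a union of two equal spherical caps centered on these rays. For opposite rays the caps would be disjoint, and the total probability would be $F_q(c)$. Here they overlap when $r^2$ is close to $c$, so the probability is smaller. ∎

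The next lemma concerns *halfspace fields* on $R^N$. These are the continuous versions of
$$V(t)=\int[\operatorname{sign}(\omega\cdot t-s)+\operatorname{sign}(s)]\,Z(d\omega,ds),$$
where $Z$ is white noise on $S^{N-1}\times R$ with intensity $\rho(\omega,s)\nu(d\omega)ds$, $\rho$ is positive and continuous, and $\nu$ is diffuse. We identify $(\omega,s)$ with the hyperplane $\omega\cdot t=s$. The Cameron–Martin functions are obtained by replacing $Z$ with $\lambda$ times the intensity, where the score $\lambda$ is square integrable.

Call $t$ *reachable* if it is a local maximum or minimum of $V+h+g$ for some Cameron–Martin function $h$ and some locally Lipschitz $g$. Both may depend on $V$.

**Lemma 5.2.** Let $V_1,\dots,V_m$ be halfspace fields, chosen with repetition from an independent family. Let $\mathcal Z$ be the zero set of a nonzero polynomial on $(R^N)^m$. Almost surely no $(t_1,\dots,t_m)\in\mathcal Z$ has each $t_i$ reachable for $V_i$ and has distinct points for repetitions of the same field.

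The proof uses two devices from the study of persistence probabilities: stationarity of the location of a maximum (Molchan, 1999) and a Cameron–Martin change of drift (Aurzada and Dereich, 2013).

**Proof:** By countability we may fix a radius $r_0$ within which the points are extrema, and work near one tuple $(\tau_i)$ with the stated distinctness. We use the neighbourhood $\|t_i-\tau_i\|<r/4$, with $r<r_0$ chosen below. After choosing $r$, we may fix a bound on the norms of the $h$'s and the Lipschitz constants of the $g$'s. Constants $C$ do not depend on $r$ or on the integer $J$ below.

*Independent local models.* Let $U_i$ be a halfspace field with intensity $\rho(\omega,\omega\cdot\tau_i)\nu(d\omega)ds$, so that it has stationary increments. On the hyperplanes that meet $B(\tau_i,r)$ and no other such ball of the same field, build it from the rescaled noise of $V_i$. Elsewhere use fresh noise. The $U_i$ are then independent.

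On $B(\tau_i,r)$, the increments of $Y_i=V_i-U_i$ are integrals against a white noise of intensity at most $\kappa(\omega)\nu(d\omega)ds$, where $\int\kappa\,d\nu\le\epsilon$ and $\epsilon=\epsilon(r)\to0$. This holds because $\rho$ is continuous, $\nu$ is diffuse, and a shared hyperplane has $|\omega\cdot(\tau_i-\tau_l)|\le2r$.

*Size of the perturbation.* Fix $t$ within $r/2$ of $\tau_i$, and put $r_j=2^{-j}r$. Define
$$c_j(y)=r_j^{-1/2}\sup_{\|z-t\|\le r_j}|y(z)-y(t)|,\qquad |y|_*^2=\sum_{j=1}^Jc_j(y)^2.$$
Let $h$ have score $\lambda$, and let $\beta_l$ be the $L^2$ norm of $\lambda$ on the hyperplanes whose distance from $t$ is in $(r_{l+1},r_l]$. Cauchy–Schwarz gives $c_j(h)\le C\sum_{l\ge j}2^{-(l-j)/2}\beta_l$. Hence $|h|_*\le C\|h\|_{\mathcal H}$. Also $|g|_*$ is bounded in $J$.

The same calculation bounds $|\cdot|_*$ by $C\sqrt\epsilon$ on the Cameron–Martin unit ball of $Y_i$. Dudley's entropy bound gives $E|Y_i|_*^2\le C\epsilon J$. By Gaussian concentration, for small $\epsilon$,
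$$\Pr\{|Y_i|_*>\epsilon^{1/4}\sqrt J\}\le\exp(-J/(C\sqrt\epsilon)).$$
Put $\alpha=\epsilon^{1/8}$. Off this event and for large $J$, every perturbation $y=Y_i+h+g$ has $|y|_*\le2\alpha^2\sqrt J$. The integers $n_j=\lfloor c_j(y)/\alpha\rfloor$ then satisfy $\sum n_j\le\sum n_j^2\le4\alpha^2J$. There are at most $2^{o(1)J}$ such sequences, where $o(1)$ refers to $r\to0$.

*Removing the perturbation.* Since $\nu$ is diffuse, there is $j_0$ such that $\nu\{|\omega\cdot e|>2^{1-j_0}\}$ is bounded away from zero over unit vectors $e$. Fix a sequence $(n_j)$. For each $j<J-j_0$, give the score
$$C\alpha(n_j+1)r_j^{-1/2}\operatorname{sign}(s-\omega\cdot t)$$
to the hyperplanes whose distance from $t$ is in $(r_{j+j_0+1},r_{j+j_0}]$. Up to an additive constant, this defines a Cameron–Martin function $\psi$ of $U_i$ with $\|\psi\|^2_{\mathcal H}\le C\alpha^2J$. It vanishes on $B(t,r_J)$, and
$$\psi(z)\ge3\alpha(n_j+1)\sqrt{r_j}\quad\text{for }r_{j+1}<\|z-t\|\le r_j,\ j<J-j_0.$$

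Let $\mathcal E_t$ be the set of functions whose supremum on $B(t,r_{J-j_0})$ strictly exceeds their supremum on the rest of $B(t,r_1)$. Suppose $U_i+y$ attains its maximum over $B(t,r_1)$ at a point $t^*\in B(t,r_J)$. On the $j$th shell we have $U_i\le U_i(t^*)+2c_j(y)\sqrt{r_j}$, so $U_i-\psi\in\mathcal E_t$. For a minimum, replace $U_i$ by $-U_i$.

The events $\{U_i\in\mathcal E_t\}$ have a probability independent of $t$. They are disjoint when the centres are at a distance in $(2r_{J-j_0},r_1-r_{J-j_0}]$. A packing argument bounds their probability by $C2^{-NJ}$. The Cameron–Martin formula and Hölder's inequality give
$$\Pr\{U_i-\psi\in\mathcal E_t\}\le(C2^{-NJ})^{1-\alpha}\exp(\|\psi\|_{\mathcal H}^2/(2\alpha))\le C2^{-(N-o(1))J}.$$

*Counting.* A bounded part of $\mathcal Z$ is covered by $O(2^{(Nm-1)J})$ products of balls of radius $r_J$ (Wongkew, 2003). Sum over these products, the signs and the sequences, and use independence of the $U_i$. The probability in question is
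$$O\big(2^{(Nm-1)J}\big[2^{-(Nm-o(1))J}+e^{-J/(C\sqrt\epsilon)}\big]\big).$$
For small fixed $r$, this tends to zero as $J\to\infty$. ∎

**Reweighting.** Four facts are common to the remaining proofs.

(a) Let $Q\in\mathcal Q_n(c)$ and $y_i=nw_i-1$. Then $\sum[y_i-\log(1+y_i)]\le c/2$, so the $y_i$ are bounded and $\sum y_i^2\le C(c)$. Hence, for every $f$,
$$\sqrt n\,|(Q-P_n)f|\le C(c)(P_nf^2)^{1/2}.\tag{5.1}$$

(b) Under $(K1)$–$(K3)$, Kim and Pollard (1990, Theorem 1.1) show that $n^{2/3}P_ng_{\theta_0+n^{-1/3}u}$ converges weakly on compact sets to $G(u)-u\cdot Au/2$. Here $G$ is continuous, centered and Gaussian with covariance $R$. Their Lemma 4.1 gives, for every $\epsilon>0$ and uniformly near $\theta_0$,
$$|(Q-P)g_\theta|\le\epsilon\|\theta-\theta_0\|^2+O_p(n^{-2/3})\tag{5.2}$$
when $Q=P_n$. Markov's inequality on dyadic balls and $(K2)$ give, uniformly near $\theta_0$,
$$P_ng_\theta^2\le O_p(n^{-1/3})(1+n^{1/3}\|\theta-\theta_0\|)^{3/2}.$$
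So (5.1) extends (5.2) uniformly to $\mathcal Q_n(c)$. With $(K1)$ and uniform consistency, this puts all $O(n^{-2/3})$-maximizers of $Qg_\theta$ within $O_p(n^{-1/3})$ of $\theta_0$.

(c) Each limit $G$ below is the weak limit of $\sqrt n(P_n-P)f_{n,t}$. The $f_{n,t}$ are members of a fixed bounded Donsker class or have the form $n^{1/6}g_{\theta_0+n^{-1/3}t}$. Their empirical covariances converge in probability to the covariance $R$ of $G$, uniformly on bounded index sets. In the second case this holds because the fluctuation is $n^{1/3}O_p(n^{-1/2})$ and the means are equicontinuous by $(K2)$.

Functions $h=\sum c_lR(\cdot,t_l)$ are dense in $\mathcal H$. For such $h$, put $\lambda=\sum c_lf_{n,t_l}$ and $nw_i=1+n^{-1/2}(\lambda(x_i)-P_n\lambda)$. Since $\sup|\lambda|=o(\sqrt n)$, Taylor's formula and the convergence of covariances give
$$\ell(Q)\to\|h\|_{\mathcal H}^2,\qquad \sqrt n(Q-P_n)f_{n,t}\to h(t).\tag{5.3}$$
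The weights are affine in the $c_l$, and (5.3) is uniform for bounded coefficients. Consequently, take any compact finite-dimensional affine family of shifts with squared norms below $c$. For large $n$ it is produced, to any prescribed accuracy, by an affine family in $\mathcal Q_n(c)$. We say that we *realize* the shifts.

(d) Passing to subsequences, apply the almost sure representation theorem jointly to the process and to the countably many $o_p(1)$ and $O_p(1)$ terms involved. We may then argue along a fixed path. By Proposition 2.1, continuity of $F_q$ and Fatou's lemma, it suffices to prove coverage for large $n$ on almost every path for which
$$0\in\Gamma(G+h)\quad\text{for some }h\text{ with }\|h\|_{\mathcal H}^2<c.\tag{5.4}$$

**Proof of Theorem 2.2.1:** Take $\Gamma=\{T'\}$ and $\sigma w=-w$, and assume (5.4). For small $\delta$, realize the shifts $h+Bu$, $\|u\|\le\delta$, by measures $Q_u$. By $(D1)$ and $(D2)$ we can arrange that the continuous map $u\mapsto\sqrt n(T(Q_u)-T(P))$ is within $\delta/2$ of the identity for large $n$. It has a zero by Brouwer's theorem. ∎

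**Proof of Theorem 3.2.1:** By (5.1) and $(S1)$, $O(\theta_0,Q)=O_p(n^{-1/2})$ uniformly in $Q$. The bound on $C_n$ follows from $(S2)$.

Let $G$ be the bridge indexed by $\{\phi_a\}$, and put
$$\Gamma(w)=L\operatorname{argmin}_u\|w+u\cdot\Psi\|_\infty.$$
The objective is jointly continuous, and convex and coercive in $u$. So $\Gamma$ is admissible, and it is odd. Under (5.4), some minimizer $u$ for $G+h$ has $Lu=0$. Realize $h$ within $\eta/4$ in supremum norm. By $(S1)$ and $(S2)$, $\theta_0+u/\sqrt n\in T(Q)$ for large $n$. ∎

**Proof of Corollary:** Take $\mu_0=0$. The functions $g((a\cdot x-\mu)/s)$ are sums of at most two members of bounded VC-subgraph classes. By (5.1), $\sqrt n(Q-P)$ is bounded in probability and asymptotically $L^2(P)$-equicontinuous on them, uniformly in $Q$. These functions are locally Lipschitz in $(\mu,s)$ in $L^1(P)$, uniformly in $a$. It remains to examine their means $e_a(\mu,s)$, which have the continuous derivatives
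$$\partial_\mu e_a=-\int f_a(\mu+sz)\,dg(z),\qquad \partial_se_a=-\int zf_a(\mu+sz)\,dg(z).$$

In (i), $e_a(0,s)=0$ and $\partial_\mu e_a<0$. This gives $(S1)$ with $\Psi(a)=\partial_\mu e_a(0,s(a))a$, where $s$ is the limit of $s_n$. For $a=\theta/\|\theta\|$, the absolute mean is at least a constant times $\min(\|\theta\|,1)$. This gives $(S2)$.

In (ii), standardize so that the target is the identity and $e_a=e$. Then $\partial_\mu e(0,s)=0$ and $\partial_se(0,s)<0$. This gives $(S1)$, with drift $\partial_se(0,1)\,a\cdot\Delta a/2$ for a symmetric matrix increment $\Delta$. Moreover $\partial_\mu e$ is bounded, and $|e(0,s)|$ is at least a constant times $\min(|s-1|,1)$. This gives $(S2)$.

For the pairwise version, the marginal densities of $x-y$ satisfy the same conditions. Use
$$Q\times Q-P\times P=2(Q-P)\times P+(Q-P)\times(Q-P)$$
on the symmetric kernel. The last term is $Q-P$ applied to a function of supremum norm $O_p(n^{-1/2})$, lying in a fixed multiple of the closed symmetric convex hull of the class above. That hull is Donsker, so the term is uniformly $o_p(n^{-1/2})$. ∎

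**Proof of Theorem 4.1:** The bound on $C_n$ is fact (b). Let $\mathbb B$ consist of the continuous $w$ with $w(u)=o(\|u\|^2)$ at infinity, normed by $\sup|w(u)|/(1+\|u\|^2)$. Since $R(ru,rv)=rR(u,v)$, the process $G$ lies in $\mathbb B$ almost surely. Put
$$\mathcal A(w)=\operatorname{argmax}_u\{w(u)-u\cdot Au/2\},\qquad\Gamma(w)=L\operatorname{conv}\mathcal A(w),\qquad(\sigma w)(u)=w(-u).$$
Proposition 2.1 applies, so we may assume (5.4).

(i) Choose finitely many $u_i\in\mathcal A(G+h)$ with $0\in\operatorname{conv}\{Lu_i\}$. If $h$ is realized accurately enough, fact (b) and (5.3) put every $\theta_0+n^{-1/3}u_i$ in $T(Q)$ for large $n$.

(ii) By (4.1), $G$ is a halfspace field. If $0$ were a boundary point of $\Gamma(G+h)$, Carathéodory's theorem in a supporting hyperplane would give at most $q$ distinct maximizers with linearly dependent images under $L$. Their Gram determinant is a nonzero polynomial, so Lemma 5.2 excludes this. Thus there is $\kappa>0$ such that, for every unit vector $v$, some maximizer $u$ has $v\cdot Lu\ge\kappa$.

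When the intensity does not depend on $s$, scores linear in $\omega$ and supported on $|s|\le r$ produce all linear functions on $B(0,r)$. We call these shifts *tilts*. Choose the ball to contain $\mathcal A(G+h)$ in its interior, and add the tilt $\delta v\cdot Lu$. For small $\delta$ all new maximizers remain in the ball, and comparison with the old ones shows that they satisfy $v\cdot Lu\ge\kappa$.

Realize this family. For large $n$ and every $v$, some $\theta\in C_n$ has $v\cdot L(\theta-\theta_0)>0$. By separation, $L\theta_0\in\operatorname{conv}LC_n$. ∎

**Proof of Theorem 3.1.1:** Take $\theta_0=0$, and extend functions on the sphere to be homogeneous of degree zero. Choose a finite set of directions representing all the subsets $\{i:a\cdot x_i\le0\}$. Let $\Lambda(Q)$ be the convex hull of those representatives that maximize $M_Q$. This is an admissible map of the weights, and
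$$0\in\Lambda(Q)\ \Longrightarrow\ 0\in T(Q).\tag{5.5}$$
Indeed, for each $\theta$ some maximizer $a$ then has $a\cdot\theta\le0$. So $\theta$ lies in a closed halfspace of mass $D(0,Q)$.

We use the following consequence of Kakutani's theorem. If $\Lambda$ is admissible on a compact convex set $K\subset R^p$, then there are $z\in K$ and $v\in\Lambda(z)$ with
$$v\cdot(z'-z)\le0\quad\text{for all }z'\in K.\tag{5.6}$$
To see this, take a fixed point of $(z,v)\mapsto(\operatorname{argmax}_{z'\in K}v\cdot z')\times\Lambda(z)$.

*Case $(T1)$.* The process $\sqrt nM_{P_n}$ converges weakly to a continuous odd Gaussian process $G$ on the sphere. On the space of continuous odd functions, $\Gamma(w)=\operatorname{conv}\operatorname{argmax}w$ is admissible and odd. Assume (5.4), and put $w=G+h$.

We first show that $0$ is interior to $\Gamma(w)$. Fix a unit vector $b$, and write the direction of $x$ as $(\omega-sb)/\sqrt{1+s^2}$ with $\omega$ a unit vector in $b^\perp$. By $(T0)$, $t\mapsto G(b+t)-G(b)$ is a halfspace field on $b^\perp$. Apply Lemma 5.2 for a countable dense set of $b$. It excludes $w\equiv0$, so $\max w>0$ and no two maximizers are antipodal.

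If $0$ were a boundary point, some set of at most $p$ maximizers would be linearly dependent. Choose $b$ orthogonal to none of them. By oddness they give distinct reachable points $t_i$ for which the Gram determinant of the vectors $b+t_i$ vanishes. Lemma 5.2 excludes this.

Hence there is $\kappa>0$ with
$$\max_a\{w(a)-u\cdot a\}\ge\max w+\kappa\|u\|\quad\text{for all }u.$$
The function $a\mapsto u\cdot a$ is in $\mathcal H$. Its score is a constant times $u\cdot x/\|x\|$, divided by the angular density. For small $\delta$, realize the shifts $h(a)-u\cdot a$, $\|u\|\le\delta$, so that $\sqrt nM_{Q_u}(a)$ is uniformly within $\kappa\delta/3$ of $w(a)-u\cdot a$.

When $\|u\|=\delta$, every maximizer of $M_{Q_u}$ then has $u\cdot a<0$. So the point supplied by (5.6) is interior to the ball, which forces $v=0$. Now (5.5) gives coverage.

*Case $(T2)$.* Since $M_P$ is odd and its maximum is positive, no two $b_j$ are antipodal. Near each $b_j$, the differences of halfspace indicators satisfy $(K1)$–$(K3)$ by $(T0)$ and $(T2)$. Therefore, jointly and for $t\in b_j^\perp$,
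$$\sqrt n(M_{P_n}-M_P)(b_j)\xrightarrow{d}\zeta_j,$$
$$n^{2/3}[M_{P_n}(b_j+n^{-1/3}t)-M_{P_n}(b_j)]\xrightarrow{d}V_j(t)-t\cdot A_jt/2,$$
where each $V_j$ is a halfspace field with stationary increments.

Two different bands of width $O(n^{-1/3})$ intersect in a set of probability $O(n^{-2/3})$. Thus covariances between different local processes are $O(n^{-1/3})$, and their covariances with the first group of variables are $O(n^{-1/6})$. So $\zeta,V_0,\dots,V_k$ are independent. The covariance of $\zeta$ is nonsingular, since the hyperplanes $b_j^\perp$ are distinct and the angular density is positive.

Let $E$ be the $k$-dimensional span of the $b_j$, and $\Pi$ the projection on $E^\perp$. With $\mathcal A_j$ defined as in the preceding proof, put
$$\Gamma(\zeta,V_0,\dots,V_k)=\{(\zeta_j-\zeta_0)_{j=1}^k\}\times\sum_j\pi_j\,\Pi\operatorname{conv}\mathcal A_j(V_j).$$
Its target has dimension $k+(p-k)=p$. The involution $\zeta\mapsto-\zeta$, $V_j(t)\mapsto V_j(-t)$ preserves the law and negates $\Gamma$. Assume (5.4), and let $\mathcal A_j$ now denote the sets of maximizers after the shift $h$. If $k=p$, omit all that concerns $E^\perp$ below.

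We claim that $0$ is interior to $\sum\pi_j\Pi\operatorname{conv}\mathcal A_j$ in $E^\perp$. Otherwise, represent $0$ with as few points $t_{ji}\in\mathcal A_j$ as possible. By minimality, the differences $\Pi(t_{ji}-t_{j1})$, $i>1$, are linearly independent. They lie in a supporting hyperplane, so there are at most $p-k-1$ of them. Their span contains $\sum\pi_j\Pi t_{j1}$. The Gram determinant of this vector and the differences is a nonzero polynomial, because $\Pi$ maps each $b_j^\perp$ onto $E^\perp$. This contradicts Lemma 5.2.

So there is $\kappa>0$ such that, for all $y\in E$ and $u\in E^\perp$,
$$\min_jy\cdot b_j\le-\kappa\|y\|,\qquad\sum_j\pi_j\min_{t\in\mathcal A_j}u\cdot t\le-\kappa\|u\|.\tag{5.7}$$
For small $\delta$ and $\|y\|,\|u\|\le\delta$, add to $h$ the shift $-y\cdot b_j$ of each $\zeta_j$ and the tilt $-u\cdot t$ of each $V_j$. Realize this family by measures $Q_{y,u}$.

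By fact (b), every maximizer of $M_{Q_{y,u}}$ is a positive multiple of some $b_j+n^{-1/3}t$ with $t$ bounded. Rescale the representatives to this form, which does not affect (5.5). After the shift $h$ the heights $\zeta_j$ are equal. So (5.7) gives, for an accurate realization and large $n$:

- If $\|y\|=\delta$, every maximizer $a$ has $y\cdot a<0$.
- If $\|u\|=\delta$, any maximizers $t_0,\dots,t_k$ of the local processes have $\sum\pi_ju\cdot t_j\le-\kappa\delta/2$.

Apply (5.6) on the product of the two balls. The first property rules out $\|y\|=\delta$, so the component of $v$ in $E$ vanishes. Write $v=\sum\pi_j'(b_j+n^{-1/3}\bar t_j)$, where $\pi'$ is a probability vector and $\bar t_j$ is a convex combination of local maximizers. Affine independence gives $\pi'=\pi+O(n^{-1/3})$.

If $\|u\|=\delta$, the second property now gives $u\cdot v<0$, contrary to (5.6). Hence $v=0$, and (5.5) gives coverage. ∎
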